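\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Rate}{\mathcal{R}_T}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{TEMPO: Optimal Speed-up for Decentralized Learning with Unbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When node $v$ holds a fraction $w_v$ of the data, the non-convex convergence rate of the decentralized algorithm DIGEST has leading term $\sigma\sqrt{\rho LF/T}$, where $\rho=\sum_v w_v^2$. Later methods reduce the lower-order terms but keep the same noise coefficient. We show that the leading term itself can be reduced. We design TEMPO, which runs on the communication streams of DIGEST and lets each node average its gradients over its own time scale. TEMPO needs no bound on data diversity and replaces $\rho$ by
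$\rho_*=\big(\sum_v w_v^{5/3}(w_1+\dots+w_v)^{1/3}\big)^{3/2}\le\rho$, where $w_1\ge\dots\ge w_V$.
On $V$ nodes, this shortens the convergence time by a factor that can reach $V^{1/3}$, or $V$ if nodes also differ in speed. We prove a lower bound for zero-respecting algorithms that matches our statistical error up to an absolute constant, for every data split, noise profile and level of diversity. For convex losses, in contrast, $\rho$ cannot be improved.
\end{abstract}

\section{Introduction}

Phones, sensors, vehicles and hospitals collect very different amounts of data and process them at very different speeds. Decentralized learning lets such nodes train one model over their own links, without a parameter server. Gossip methods keep all nodes busy but send many messages. Random-walk methods send few messages but use one node at a time.

DIGEST, due to Gholami and Seferoglu \cite{digest}, combines the two approaches. All nodes compute in parallel while one or several streams carry a global model through the network. For smooth non-convex losses, the main theorem of \cite{digest} bounds the expected squared gradient norm after $T$ time slots by
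\begin{equation}\label{eq:old}
O\bigg(\frac{LFA}{T}+\sigma\sqrt{\frac{\rho LF}{T}}+\Big(\frac{LF\sqrt{\sigma^2A+\zeta^2A^2}}{T}\Big)^{2/3}\bigg),\qquad \rho=\sum_{v=1}^V w_v^2 .
\end{equation}
Here $L$ is the smoothness of the local losses, $F$ the initial suboptimality, $A$ the total delay, $\sigma^2$ the gradient variance, $\zeta$ the data diversity, and $w_v$ the share of the data at node $v$.

The middle term dominates for large $T$, so the speed-up over one node is $1/\rho$. This equals $V$ for balanced data and can be much smaller otherwise. The loss looks unavoidable, because $\rho\sigma^2$ is the variance of the weighted average of one stochastic gradient per node.

Our aim is to find the best possible speed-up under the assumptions of \cite{digest}. We rely on three observations. (i) The contribution $w_v\nabla f^v$ of node $v$ is $w_vL$-Lipschitz. A group of nodes that causes most of the noise, but has small total weight, can therefore average over a long past without making the sum stale. (ii) With a suitable filter, the staleness errors of nodes with very different memories are nearly orthogonal. (iii) When diversity is small, some weight can be moved away from the noisiest nodes. Our contributions are as follows.

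\begin{itemize}
\item \textbf{Design of TEMPO.} Each node passes its gradients through a two-stage momentum filter whose memory depends on its share of the data. A stream carries one vector, and any schedule allowed for single- or multi-stream DIGEST can be used.
\item \textbf{Convergence analysis of TEMPO.} We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\bigg(\frac{LFA}{T}+\sigma\sqrt{\frac{\rho_*LF}{T}}+\frac{\rho\sigma^2}{T}\bigg),\qquad
\rho_*=\Big(\sum_{v=1}^V w_v^{5/3}(w_1+\dots+w_v)^{1/3}\Big)^{3/2},
\end{equation}
where $w_1\ge\dots\ge w_V$. This holds for arbitrary diversity. The full result allows node-dependent noise and improves further when $\zeta$ is small.
\item \textbf{Optimality of TEMPO.} Apart from the delay term $LFA/T$, our bound is optimal among zero-respecting algorithms up to an absolute constant, even if communication is free. The proof uses a new hard function in which groups of nodes act on different length scales and share one clock variable.
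\item \textbf{Evaluation of TEMPO.} We compute the speed-up for several data splits. For example, if one node holds a fraction $V^{-1/3}$ of the data and the others share the rest equally, it rises from $V^{2/3}$ to $V$.
\end{itemize}

\section{Related Work}

The analysis behind \eqref{eq:old} builds on that of local and decentralized SGD \cite{stich,koloskova}. Relaying and gradient tracking weaken or remove the dependence on diversity \cite{relay,gt}, and the optimal dependence on the network is studied in \cite{lu}. Variance-reduced random walks lower the communication cost \cite{hendrikx,even}. These works address the effects of the network and of non-iid data. Our concern is the coefficient of the noise term.

The closest results are the optimal time complexities for heterogeneous data. Suppose that $w_v=1/V$ and that node $v$ needs time $\tau_v$ per gradient. Malenia SGD \cite{malenia} and its decentralized counterpart Amelie SGD \cite{amelie} reach squared gradient norm $\epsilon$ in a time whose leading term is $(LF/\epsilon^2)\sum_v w_v^2\tau_v\sigma^2$. This is the analogue of $\rho\sigma^2$, and it also appears in the recent methods of \cite{leon,mahran}. It is matched by lower bounds \cite{malenia,amelie,leon}, which require only the \emph{global} loss to be $L$-smooth. We show that it is not optimal when each \emph{local} loss is $L$-smooth, as assumed in \cite{digest}, and we determine what replaces it. To our knowledge, neither was known. Node-dependent variances are studied in \cite{chen}, with the total number of samples as the cost. For convex problems, \cite{bridging} gives lower bounds that persist under similarity assumptions.

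Several of our tools have earlier sources. That a smoother summand needs fewer queries is the idea of gradient sliding \cite{lan}. Chayti and Karimireddy \cite{chayti} use it, with momentum, for two stochastic non-convex functions. Treating momentum as a gradient estimator is standard; see \cite{cutkosky}. Our filter is Brown's double exponential smoothing \cite{brown}. Reweighting nodes to trade bias for variance is used in personalized learning \cite{personal}. Our lower bound borrows the chain structure of \cite{carmon} and the random masking of gradients of \cite{arjevani}.

\section{Design of TEMPO}

\subsection{Preliminaries}

\textbf{Network Topology.} There are $V$ nodes on a connected graph, and they share a slot counter. As in \cite{digest}, a stream is a message that travels along links and exchanges information with the nodes it visits. We do not control its route.

\textbf{Data.} Node $v$ has $D_v$ of the $D$ samples, weight $w_v=D_v/D>0$, and local loss $f^v:\mathbb{R}^d\to\mathbb{R}$. Its stochastic gradients have variance at most $\sigma_v^2$, where $\sigma_v>0$. The setting of \cite{digest} is $\sigma_v=\sigma$.

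\textbf{Stochastic Optimization.} The nodes seek an approximate stationary point of $f=\sum_v w_vf^v$. They start from $\x_0$ with $f(\x_0)-f^*\le F$, where $f^*=\inf f$.

\textbf{Noise Coefficients.} Let $q$ be a probability vector on the nodes; the main case is $q=w$. Number the nodes so that $q_v\sigma_v^2$ is non-increasing, with a fixed rule for ties, and put $S_v=q_1+\dots+q_v$. Define
\begin{equation}\label{eq:coef}
\bar\sigma^2(q)=\sum_v q_v^2\sigma_v^2,\qquad
\Gamma(q)=\sum_v q_vS_v^{1/3}(q_v\sigma_v^2)^{2/3},\qquad
\sigma_*^2(q)=\Gamma(q)^{3/2}.
\end{equation}
Since $S_v\le1$, Jensen's inequality gives $\sigma_*(q)\le\bar\sigma(q)$. If $\sigma_v=\sigma$, then $\bar\sigma^2(w)=\rho\sigma^2$ and $\sigma_*^2(w)=\rho_*\sigma^2$.

\textbf{Notation.} The main symbols are collected in Appendix~\ref{app:notation}.

\subsection{Single-Stream TEMPO}

\subsubsection{Overview}
\textbf{Local Update.} TEMPO works in rounds. In round $k$, all nodes hold the same model $\x_k$, and what they update locally is a gradient estimate. Node $v$ computes a mini-batch gradient $\mathbf g_k^v$ at $\x_k$ and sets
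\begin{equation}\label{eq:filter}
\mathbf p_k^v=\frac{n_v\mathbf p_{k-1}^v+\mathbf g_k^v}{n_v+1},\qquad
\tilde{\mathbf p}_k^v=\frac{n_v\tilde{\mathbf p}_{k-1}^v+\mathbf p_k^v}{n_v+1},\qquad
\mathbf m_k^v=2\mathbf p_k^v-\tilde{\mathbf p}_k^v .
\end{equation}
The first stage is ordinary momentum with a memory of about $n_v$ rounds. The second stage corrects its lag. The memories are determined by one parameter $n>0$:
\begin{equation}\label{eq:memory}
n_v=\frac{n}{\sqrt{\Gamma(q)}}\Big(\frac{q_v\sigma_v^2}{S_v}\Big)^{1/3}.
\end{equation}
For $q=w$ and equal variances, the ratios $n_v/n$ depend only on the dataset sizes.

\textbf{Global Update and Exchange.} The stream computes $\mathbf m_k=\sum_v q_v\mathbf m_k^v$. Suppose that it visits every node in any $H$ consecutive slots. During a first window of $H$ slots, each node adds its term at its first visit. During a second window, each node reads the total.

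\subsubsection{Algorithm Design}
Alg.~\ref{alg} gives the procedure for $T\ge10A$, where $A$ is the total delay defined in Section~\ref{sec:analysis}. For $T<10A$, TEMPO returns $\x_0$.

\begin{algorithm}[h]
\caption{TEMPO at node $v$.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $q$, $n$, $\eta=1/(L(1+3n))$, $K=\lfloor T/(10A)\rfloor$.
\State Set $\mathbf p_{-1}^v$ and $\tilde{\mathbf p}_{-1}^v$ to the same average of $\lceil T/4\rceil$ stochastic gradients at $\x_0$.
\For{$k=0,\dots,K-1$}
\State Let $\mathbf g_k^v$ be the average of $A$ stochastic gradients at $\x_k$.
\State Compute $\mathbf m_k^v$ by \eqref{eq:filter} and \eqref{eq:memory}.
\State Obtain $\mathbf m_k=\sum_{v'}q_{v'}\mathbf m_k^{v'}$ through the stream(s).
\State $\x_{k+1}=\x_k-\eta\,\mathbf m_k$.
\EndFor
\State \textbf{Output:} $\hat\x_T$, drawn uniformly from $\x_0,\dots,\x_{K-1}$.
\end{algorithmic}
\end{algorithm}

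\subsection{Multi-Stream TEMPO}

In multi-stream DIGEST, a rooted spanning tree is divided into paths, with one stream per path. Stream $m$ visits each of its nodes in any $H_m$ consecutive slots. Let $H'$ be the largest sum of $H_m$ along a route from the root to a leaf.

Only line 6 of Alg.~\ref{alg} changes. Once the streams directly below stream $m$ have delivered their partial sums, stream $m$ collects these and the terms of its own nodes, except its top node. This takes $H_m$ slots, and delivery to the top node takes at most $H_m$ more. By induction, the root has $\mathbf m_k$ after $2H'$ slots. Sending it back down takes at most $2H'$ slots as well.

\section{Convergence Analysis of TEMPO}\label{sec:analysis}

Our assumptions are those of \cite{digest}, stated at all points $\x$. We also allow unequal variances and $\zeta=\infty$.

\begin{enumerate}
\item \textbf{Smooth local loss.} Each $f^v$ is $L$-smooth, that is, $\nabla f^v$ is $L$-Lipschitz.
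\item \textbf{Bounded local variance.} A gradient call at $\x$ on node $v$ uses a fresh independent sample. It returns an unbiased estimate of $\nabla f^v(\x)$ with variance at most $\sigma_v^2$.
\item \textbf{Bounded diversity.} $\|\nabla f^v(\x)-\nabla f(\x)\|\le\zeta$ for all $v$ and $\x$, where $\zeta\in[0,\infty]$.
\item \textbf{Bounded lag.} A node can start one call per slot. A call started in slot $t$ is complete by the end of slot $t+E$.
\item \textbf{Bounded synchronization interval.} The streams obey the bounds $H$ or $H_m$ above. For a single stream we put $H'=H$.
\end{enumerate}

Let $A=H'+E$. With the convention $\infty\cdot0=0$, define the statistical error
\begin{equation}\label{eq:rate}
\Rate(q)=\zeta^2\|q-w\|_1^2+\sigma_*(q)\sqrt{\frac{LF}{T}}+\frac{\bar\sigma^2(q)}{T},\qquad \Rate=\inf_q\Rate(q).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions 1--5, for any probability vector $q$ and $n=\frac{\sigma_*(q)}{3A}\sqrt{T/(LF)}$, single- and multi-stream TEMPO finish within $T$ slots and satisfy
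\[
\EX\|\nabla f(\hat\x_T)\|^2\le\frac{40LFA}{T}+81\,\Rate(q).
\]
In particular, a suitable $q$ gives the rate $O(LFA/T+\Rate)$.
\end{theorem}

For the lower bound, let $\x_0=0$. Call a coordinate \emph{discovered} once it is non-zero in the answer to some call, at any node. An algorithm is \emph{zero-respecting} if its queries and its output are supported on discovered coordinates. It may be randomized and adaptive, and may communicate for free. This class contains DIGEST and TEMPO, and the lower bounds of \cite{malenia,amelie,leon} make the same restriction on supports.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $L,F>0$, $\zeta\in[0,\infty]$, $T\ge1$, the weights $w_v$ and the variances $\sigma_v^2$ be arbitrary. In some finite dimension, there is an instance satisfying Assumptions 1--3 and $f(0)-f^*\le F$ on which every zero-respecting algorithm with at most $T$ calls per node has
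\[
\EX\|\nabla f(\hat\x_T)\|^2\ge\kappa\min\{LF,\Rate\}.
\]
\end{theorem}

The minimum with $LF$ is necessary, because $\|\nabla f(\x_0)\|^2\le2LF$.

\begin{corollary}\label{cor:rho}
Let $\sigma_v=\sigma$. With $q=w$, TEMPO attains \eqref{eq:new} without Assumption 3. For fixed $\zeta>0$ and all large $T$, the best worst-case error of a zero-respecting algorithm is $\Theta(\sigma\sqrt{\rho_*LF/T})$. Hence a speed-up of order $V$ is possible exactly when $\rho_*=O(1/V)$.
\end{corollary}

The bound \eqref{eq:new} is at least as good as \eqref{eq:old} whenever the latter is informative. Indeed, $\rho_*\le\rho$, and if the middle term of \eqref{eq:old} is at most $LF$, then it is at least $\rho\sigma^2/T$.

\begin{corollary}\label{cor:speed}
Suppose that node $v$ computes its gradients one after another, each in $\tau_v$ slots. Both theorems then hold, up to absolute constants, with $\tau_v\sigma_v^2$ in place of $\sigma_v^2$ and with $E=\max_v\tau_v$.
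\end{corollary}

The gain is specific to non-convex losses. A simple mean-estimation instance shows that the leading terms of the two convex bounds in \cite{digest} are already optimal.

\begin{proposition}\label{prop:convex}
Fix $\zeta>0$, $0<\mu\le L$ and $R>0$, and let $T$ be large. Under Assumptions 1--4 and $\|\x^*\|^2\le R$, every zero-respecting algorithm has worst-case error $\EX f(\hat\x_T)-f^*\ge\bar\sigma^2(w)/(8\mu T)$ for $\mu$-strongly convex local losses. For convex local losses, the error is at least $\bar\sigma(w)\sqrt{R/(32T)}$.
\end{proposition}

\textbf{Sketch of Proof of Theorem~\ref{thm:upper}.} (The full proof is in Appendix~\ref{app:upper}.) The filter is linear, so we can write
\[
\mathbf m_k^v=\nabla f^v(\x_k)+\mathbf b_k^v+\mathbf e_k^v .
\]
Here $\nabla f^v(\x_k)+\mathbf b_k^v$ is its response to the exact gradients along the actual iterates, from the initial state $\nabla f^v(\x_0)$. The term $\mathbf e_k^v$ is its response to the sampling errors. The next two lemmas bound these parts, and a descent inequality finishes the proof.

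\begin{lemma}[Bounding staleness]\label{lem:bias}
On every sample path,
$\sum_{k<K}\|\sum_vq_v\mathbf b_k^v\|^2\le2n^2L^2\sum_{k<K}\|\x_{k+1}-\x_k\|^2$.
\end{lemma}

\begin{lemma}[Bounding noise]\label{lem:noise}
For every $k<K$,
$\EX\|\sum_vq_v\mathbf e_k^v\|^2\le\frac{9\sigma_*^2(q)}{2nA}+\frac{16\bar\sigma^2(q)}{T}$.
\end{lemma}

\textbf{Sketch of Proof of Theorem~\ref{thm:lower}.} (The full proof is in Appendix~\ref{app:lower}.) We divide the total weight into levels. Level $i$ has weight $2^{-i}$, so its nodes can only contribute a function $h_i$ of curvature $O(2^{-i})$. Their gradients of $h_i$ are masked by noise. A function $U$, common to all nodes, contains a chain $y_1,\dots,y_N$ that advances only when enough levels have found a hidden coordinate $u_{ij}$. A clock variable $c$ follows the chain and selects the hidden coordinates that currently have a gradient.

\begin{lemma}[Hard function]\label{lem:hard}
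There is an absolute constant $C\ge1$ with the following property. Let $\I\subset\{0,1,2,\dots\}$ be finite, let $a_i>0$ satisfy $\sum_{i\in\I}a_i^2=1$, and let $N\ge1$ be an integer. Put $\ell_i=\lceil2^ia_i\rceil$ and $y_0=1$. There are functions $U$ and $h_i$, $i\in\I$, of the variables $c$, $y_1,\dots,y_N$ and $u_{ij}$, $1\le j\le\lceil N/\ell_i\rceil$, such that, with $h=U+\sum_ih_i$:
\begin{enumerate}
\item[(a)] $U$ is $C$-smooth, $h_i$ is $C2^{-i}$-smooth, $\|\nabla h_i\|\le Ca_i$, and $h(0)-\inf h\le CN$.
\item[(b)] At any point, $\nabla h_i$ is supported on $c$ and at most four coordinates $u_{ij}$ of level $i$. If $u_{ij}=0$, then $\partial U/\partial u_{ij}=0$. If $y_k=\dots=y_N=0$ and $\partial U/\partial y_k\ne0$, then $y_{k-1}\ne0$ and $\sum_ia_i^2\,\mathbf 1[u_{i,\lceil k/\ell_i\rceil}\ne0]>1/4$.
\item[(c)] $\|\nabla h\|\ge1/2$ at every point with $y_N=0$.
\end{enumerate}
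\end{lemma}

\section{Evaluation of TEMPO}

Our evaluation is analytical; we report no simulations. Table~\ref{tab} compares the speed-up $\sigma^2/\bar\sigma^2(w)$ given by the earlier noise coefficient with the optimal speed-up $\sigma^2/\sigma_*^2(w)$. Both refer to large $T$.

\begin{table}[h]
\caption{Order of the speed-up over one node, for fixed $\alpha$.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Setting & Earlier coefficient \cite{digest,amelie} & TEMPO and lower bound\\
\midrule
Balanced data & $V$ & $V$\\
$w_1=V^{-1/3}$, other weights equal & $V^{2/3}$ & $V$\\
$D_v\propto v^{-\alpha}$, $1/2<\alpha<2/3$ & $V^{2-2\alpha}$ & $V$\\
$D_v\propto v^{-2/3}$ & $V^{2/3}$ & $V/\log^{3/2}V$\\
$D_v\propto v^{-\alpha}$, $2/3<\alpha<1$ & $V^{2-2\alpha}$ & $V^{3-3\alpha}$\\
Balanced data, one node slower by a factor $V^2$ & $1$ & $V$\\
\bottomrule
\end{tabular}
\end{table}

To check the entries, take $\sigma=1$. In the second and last rows, the exceptional node contributes $V^{-2/3}$ to $\Gamma(w)$, and the other nodes together contribute $\Theta(V^{-2/3})$. For power laws, $w_v=\Theta(V^{\alpha-1}v^{-\alpha})$ and $S_v=\Theta((v/V)^{1-\alpha})$. Therefore $\Gamma(w)=\Theta(V^{2\alpha-2}\sum_vv^{1/3-2\alpha})$, while $\rho=\Theta(V^{2\alpha-2}\sum_vv^{-2\alpha})$.

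\section{Conclusion}

The leading term in the non-convex rate of DIGEST can be improved when data sizes or node speeds are unequal. Giving each node its own averaging time reduces it, by a polynomial factor in $V$ for natural data splits, and the resulting statistical error is optimal up to a constant. Our lower bound concerns zero-respecting algorithms that draw fresh samples. We do not claim that the delay term $LFA/T$, which TEMPO shares with DIGEST, is optimal on every network.

\appendices
\section{Notation Table}\label{app:notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$w_v$, $q_v$ & Data share of node $v$, and the weight that TEMPO gives it\\ \hline
$S_v$ & Cumulative weight of the first $v$ nodes\\ \hline
$L$, $F$, $\zeta$, $\sigma_v^2$ & Smoothness, initial gap, diversity, local variance\\ \hline
$E$, $H'$, $A$ & Lag, synchronization bound, and their sum\\ \hline
$T$, $K$ & Numbers of slots and rounds\\ \hline
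$\bar\sigma$, $\Gamma$, $\sigma_*$ & Noise coefficients in \eqref{eq:coef}\\ \hline
$n_v$ & Memory of node $v$ in \eqref{eq:memory}\\ \hline
$\Rate$ & Statistical error in \eqref{eq:rate}\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Nodes with $q_v=0$ play no role, and we omit them from all sums. The memories $n_v$ are non-increasing in $v$. Substituting \eqref{eq:memory} gives
\begin{equation}\label{eq:identities}
\sum_vq_vS_vn_v^2=n^2,\qquad \sum_v\frac{q_v^2\sigma_v^2}{n_v}=\frac{\sigma_*^2(q)}{n}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Extend the exact input of each filter by keeping it equal to $\nabla f^v(\x_{K-1})$ for $k\ge K$. This defines $\mathbf b_k^v$, the output minus the input, for all $k\ge0$. Let $\mathbf d_k^v=\nabla f^v(\x_k)-\nabla f^v(\x_{k-1})$ for $1\le k<K$, and $\mathbf d_k^v=0$ otherwise. By Assumption 1,
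\[
\sum_k\|\mathbf d_k^v\|^2\le L^2W,\qquad W:=\sum_{k<K}\|\x_{k+1}-\x_k\|^2 .
\]

The filter preserves constants, so we may subtract $\nabla f^v(\x_0)$ from its input and initial state. The state then starts at zero, and the input has generating function $\mathbf d^v(z)/(1-z)$, where $\mathbf d^v(z)=\sum_k\mathbf d_k^vz^k$. Each stage of \eqref{eq:filter} multiplies the generating function by $P_v(z)=1/(1+n_v(1-z))$. Since $2P_v-P_v^2-1=-(1-P_v)^2$,
\[
\mathbf b^v(z)=-G_v(z)\,\mathbf d^v(z),\qquad G_v(z)=\frac{n_v^2(1-z)}{(1+n_v(1-z))^2}.
\]
The pole of $G_v$ lies outside the closed unit disc. On the unit circle, $\operatorname{Re}(1-z)\ge0$, so $|1+n_v(1-z)|^2\ge1+n_v^2|1-z|^2$. Thus
\[
|G_v(z)|\le\min\{n_v^2|1-z|,\ |1-z|^{-1}\}.
\]
For two nodes $v,v'$, use the first bound for the shorter memory and the second for the longer one. This gives $|G_v(z)G_{v'}(z)|\le\min\{n_v,n_{v'}\}^2$. Parseval's identity and the Cauchy--Schwarz inequality yield
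\[
\sum_{k\ge0}\langle\mathbf b_k^v,\mathbf b_k^{v'}\rangle\le\min\{n_v,n_{v'}\}^2L^2W .
\]
As $n_v$ is non-increasing, \eqref{eq:identities} now gives
\[
\sum_{k\ge0}\Big\|\sum_vq_v\mathbf b_k^v\Big\|^2\le2L^2W\sum_vq_vn_v^2\sum_{v'\le v}q_{v'}=2n^2L^2W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\xi_{-1}^v=\mathbf p_{-1}^v-\nabla f^v(\x_0)$ and $\xi_k^v=\mathbf g_k^v-\nabla f^v(\x_k)$. Given the earlier rounds, these vectors have mean zero and are independent across nodes. Hence they are pairwise uncorrelated. Moreover, $\EX\|\xi_{-1}^v\|^2\le4\sigma_v^2/T$ and $\EX\|\xi_k^v\|^2\le\sigma_v^2/A$ for $k\ge0$.

One stage of the filter has impulse response $\pi_j^v=n_v^j/(1+n_v)^{j+1}$, with $\|\pi^v\|_1=1$ and $\|\pi^v\|_2^2=1/(1+2n_v)$. The whole filter has impulse response $\nu^v=2\pi^v-\pi^v*\pi^v$. By Young's convolution inequality, $\|\nu^v\|_2^2\le9/(2n_v)$. We have
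\[
\mathbf e_k^v=\beta_k^v\,\xi_{-1}^v+\sum_{j=0}^k\nu_{k-j}^v\,\xi_j^v
\]
with deterministic coefficients. Here $|\beta_k^v|\le2$, because both stages form convex combinations. Therefore
\[
\EX\Big\|\sum_vq_v\mathbf e_k^v\Big\|^2\le\sum_vq_v^2\sigma_v^2\Big(\frac{16}{T}+\frac{9}{2n_vA}\Big),
\]
and \eqref{eq:identities} proves the claim.
\end{proof}

We now prove the theorem. If $T<10A$, then $\|\nabla f(\x_0)\|^2\le2LF\le20LFA/T$. So let $T\ge10A$. The initialization takes $\lceil T/4\rceil+E\le T/2$ slots. A round takes at most $A+E+4H'\le5A$ slots, so the $K$ rounds take at most $T/2$. Also, $K\ge T/(20A)$.

Smoothness of $f$ and $\x_{k+1}=\x_k-\eta\mathbf m_k$ give the standard inequality
\begin{equation}\label{eq:descent}
f(\x_{k+1})\le f(\x_k)-\frac\eta2\|\nabla f(\x_k)\|^2+\frac\eta2\|\mathbf m_k-\nabla f(\x_k)\|^2-\frac{1-\eta L}{2\eta}\|\x_{k+1}-\x_k\|^2 .
\end{equation}
The vector $\sum_vq_v\nabla f^v-\nabla f=\sum_v(q_v-w_v)(\nabla f^v-\nabla f)$ has norm at most $\zeta\|q-w\|_1$. Hence
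\[
\|\mathbf m_k-\nabla f(\x_k)\|^2\le3\zeta^2\|q-w\|_1^2+3\Big\|\sum_vq_v\mathbf b_k^v\Big\|^2+3\Big\|\sum_vq_v\mathbf e_k^v\Big\|^2 .
\]
Sum \eqref{eq:descent} over $k<K$. By Lemma~\ref{lem:bias}, the staleness terms contribute at most $3\eta n^2L^2W$. The last term of \eqref{eq:descent} absorbs this, since
\[
6\eta^2n^2L^2+\eta L=\frac{6n^2+3n+1}{(1+3n)^2}\le1 .
\]
Taking expectations and applying Lemma~\ref{lem:noise}, we obtain
\[
\frac1K\sum_{k<K}\EX\|\nabla f(\x_k)\|^2\le\frac{40LFA(1+3n)}{T}+\frac{27\sigma_*^2(q)}{2nA}+3\zeta^2\|q-w\|_1^2+\frac{48\bar\sigma^2(q)}{T}.
\]
For the stated $n$, the two terms that depend on $n$ add up to $80.5\,\sigma_*(q)\sqrt{LF/T}$. This proves Theorem~\ref{thm:upper}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct the hard function, then distribute it over the nodes, and finally choose its parameters.

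\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Fix two $C^2$ functions on $\mathbb R$. The step $\Psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\Psi'\le2$. The clip $\Phi$ is odd, equals the identity on $[-2,2]$, and is constant on $[3,\infty)$, with $0\le\Phi'\le1$. Thus $|\Phi(s)|\le\min\{|s|,3\}$. The bump $B(s)=\Psi(s+3)-\Psi(s)$ takes values in $[0,1]$, equals $1$ on $[-2,0]$, vanishes outside $(-3,1)$, and has $|B'|\le2$.

Put $y_{N+1}=0$, $j_i(k)=\lceil k/\ell_i\rceil$ and $t_i=a_i\sqrt{\min\{\ell_i,N\}}$. Since $a_i\le1$ and $1\le\ell_i\le2^i$,
\begin{equation}\label{eq:sizes}
a_i/\ell_i\le2^{-i},\qquad t_i\le\min\{\ell_i,2^{i/2}\},\qquad\sum_ia_it_i\le\sqrt N .
\end{equation}
Define the gates $\gamma_k=\sum_ia_i^2\,\Psi(u_{i,j_i(k)}/t_i)$. Let $U=U_1+U_2+U_3$ and $h_i$ be given by
\begin{align*}
U_1&=-\sum_{k=1}^N\big[\Psi(y_{k-1})\Psi(4\gamma_k-1)+\Psi(y_{k+1})\big]\big(3+\Phi(y_k)\big),\\
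U_2&=100\Big(\int_0^c(2\Psi(s)-1)\,ds-2\sum_{k=1}^N\Psi(y_k-1)\int_{c-k}^{c-k+1}\Psi(s)\,ds\Big),\\
U_3&=\frac12\sum_{k=1}^N\min\{y_k,0\}^2+\frac12\sum_{i,j}\dist(u_{ij},[0,t_i])^2,\\
h_i&=-a_i\ell_i\sum_jB(c/\ell_i-j)\,\Phi(u_{ij}/\ell_i).
\end{align*}

\textbf{Part (a).} At any point, at most four indices $j$ have $c/\ell_i-j\in(-3,1)$. The corresponding terms of $h_i$ have first derivatives $O(a_i)$ and second derivatives $O(a_i/\ell_i)$, and those of the other terms vanish. With \eqref{eq:sizes}, this proves the claims about $h_i$.

The function $U_3$ is $1$-smooth. The Hessian of $U_2$ has a bounded diagonal. Its only other non-zero entries are bounded and couple $c$ to the at most two $y_k$ with $|c-k|<1$.

For $U_1$, fix a direction $\Delta$ and let $Q_k=\sum_ia_i^2(\Delta u_{i,j_i(k)})^2/t_i^2$. Along $\Delta$, the first derivative of $\gamma_k$ is at most $2\sqrt{Q_k}$ in absolute value, by Cauchy--Schwarz and $\sum_ia_i^2=1$. Its second derivative is $O(Q_k)$. So the $k$-th term of $U_1$ has second derivative
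\[
O\big((\Delta y_{k-1})^2+(\Delta y_k)^2+(\Delta y_{k+1})^2+Q_k\big).
\]
Each $u_{ij}$ occurs in at most $\min\{\ell_i,N\}=t_i^2/a_i^2$ gates. Hence $\sum_kQ_k\le\|\Delta\|^2$, and $U$ is $O(1)$-smooth.

Next, $h(0)=0$, $U_1\ge-12N$ and $U_2\ge-100(1+2N)$. Each of the at most four non-zero terms of $h_i$, together with the matching term of $U_3$, is at least
\[
-a_i|u_{ij}|+\tfrac12\dist(u_{ij},[0,t_i])^2\ge-a_it_i-a_i^2/2 .
\]
By \eqref{eq:sizes}, $U_3+\sum_ih_i\ge-4\sqrt N-2$. Thus $h(0)-\inf h=O(N)$.

\textbf{Part (b).} The support of $\nabla h_i$ was identified above. Since $\Psi'(0)=0$, we have $\partial U/\partial u_{ij}=0$ when $u_{ij}=0$. If $y_k=y_{k+1}=0$, then
$\partial U/\partial y_k=-\Psi(y_{k-1})\Psi(4\gamma_k-1)$.
This is non-zero only if $y_{k-1}\ne0$ and $\gamma_k>1/4$. Finally, $\gamma_k\le\sum_ia_i^2\mathbf 1[u_{i,j_i(k)}\ne0]$.

\textbf{Part (c).} Every term of $h$ is non-increasing in each $y_k$. Every term is also non-increasing in each $u_{ij}$ on $u_{ij}\le t_i$. Contributions to these partial derivatives therefore cannot cancel, which gives two facts.
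\begin{enumerate}
\item[(F1)] If $y_k\le2$ and the $k$-th square bracket of $U_1$ is at least $1$, then $\partial h/\partial y_k\le-1$. This comes from $U_1$ if $|y_k|\le2$, and from $U_3$ if $y_k<-2$.
\item[(F2)] If $u_{ij}\le t_i$ and $B(c/\ell_i-j)=1$, then $\partial h/\partial u_{ij}\le-a_i$. This comes from $h_i$ if $|u_{ij}|\le\ell_i$, and from $U_3$ if $u_{ij}<-\ell_i$.
\end{enumerate}
Suppose that $y_N=0$ and $\|\nabla h\|<1/2$. Let $k^*<N$ be the largest index with $y_{k^*}\ge1$; it exists because $y_0=1$. By (F1) and downward induction, $y_k>2$ for $1\le k<k^*$.

We now locate the clock. We have
\[
\frac1{100}\frac{\partial U_2}{\partial c}=2\Psi(c)-1-2\sum_{k=1}^N\Psi(y_k-1)\big(\Psi(c-k+1)-\Psi(c-k)\big).
\]
The factor $\Psi(y_k-1)$ is $1$ for $1\le k<k^*$ and $0$ for $k>k^*$. By telescoping, the right side lies between $2\Psi(c-k^*)-1$ and $2\Psi(c-k^*+1)-1$. Hence $|\partial U_2/\partial c|=100$ if $|c-k^*|\ge1$.

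The functions $h_i$ cannot offset this. If $u_{ij}\notin[0,t_i]$, then $\partial U_1/\partial u_{ij}=0$ and $|\partial h_i/\partial u_{ij}|\le1$. So $\|\nabla h\|<1/2$ forces $\dist(u_{ij},[0,t_i])\le3/2$. By \eqref{eq:sizes}, $|u_{ij}|\le\frac52\,2^{i/2}$ for all $i,j$, and
\[
\sum_i\Big|\frac{\partial h_i}{\partial c}\Big|\le\sum_i\frac{8a_i}{\ell_i}\max_j|u_{ij}|\le20\sum_{i\ge0}2^{-i/2}<70 .
\]
We conclude that $|c-k^*|<1$.

Let $k=k^*+1$. Then $y_k<1$ and $\Psi(y_{k-1})=1$, so (F1) forces $\gamma_k<1/2$. The levels with $u_{i,j_i(k)}<t_i$ therefore have $\sum a_i^2>1/2$. For $j=j_i(k)$ we have $(j-1)\ell_i\le k^*\le j\ell_i-1$. Thus $c/\ell_i-j\in[-2,0]$ and $B(c/\ell_i-j)=1$. Applying (F2) to these levels gives $\|\nabla h\|^2>1/2$, a contradiction.
\end{proof}

For a probability vector $q$, ordered as in \eqref{eq:coef}, define its \emph{noise profile} by $\varphi_q(s)=q_v\sigma_v^2$ for $s\in(S_{v-1},S_v]$, with $S_0=0$ and $\varphi_q(0)=q_1\sigma_1^2$. This is the non-increasing rearrangement of $v\mapsto q_v\sigma_v^2$ under the measure $q$. The integral of $s^{1/3}$ over $(S_{v-1},S_v]$ lies between $\frac34q_vS_v^{1/3}$ and $q_vS_v^{1/3}$. Hence
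\begin{equation}\label{eq:integral}
\bar\sigma^2(q)=\int_0^1\varphi_q(s)\,ds,\qquad
\frac34\,\Gamma(q)\le\int_0^1s^{1/3}\varphi_q(s)^{2/3}\,ds\le\Gamma(q).
\end{equation}
From now on, the numbering and the sums $S_v$ refer to $w$, and $\varphi=\varphi_w$.

\begin{lemma}\label{lem:distribute}
Let $I_i\subset(0,1]$, $i\in\I$, be finitely many disjoint intervals with lengths $|I_i|=2^{-i}$. Put
\[
\chi_i=\Big(8^i\int_{I_i}\frac{ds}{\varphi(s)}\Big)^{-2/3},\qquad X=\sum_{i\in\I}\chi_i ,
\]
and let $\varepsilon>0$ satisfy $\varepsilon^2\le\frac1{32C^2}\min\{LF,\,X^{3/4}\sqrt{LF/T}\}$. There is an instance satisfying Assumptions 1--2 and $f(0)-f^*\le F$ on which every zero-respecting algorithm with at most $T$ calls per node has $\EX\|\nabla f(\hat\x_T)\|^2\ge\varepsilon^2/8$. Its diversity is at most $2C\varepsilon\,2^{\max\I}$, and is zero if $\I=\{0\}$.
\end{lemma}

\begin{proof}
Discard the levels with $\chi_i<4^{-i-1}X$. The remaining $\chi_i$ have sum $X'\ge2X/3$. For these levels, set $a_i^2=\chi_i/X'$. Then $2^ia_i\ge1/2$, so $\ell_i\le2^{i+1}a_i$. Apply Lemma~\ref{lem:hard} with
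\[
N=\Big\lfloor\frac{LF}{2C^2\varepsilon^2}\Big\rfloor\ge\frac{LF}{4C^2\varepsilon^2}.
\]

\textbf{Losses.} Let $\theta_{vi}=|I_i\cap(S_{v-1},S_v]|/w_v$. Then $\sum_i\theta_{vi}\le1$ and $\sum_vw_v\theta_{vi}=2^{-i}$. With $r=2C\varepsilon/L$, define
\[
f^v(\x)=\varepsilon r\Big(U(\x/r)+\sum_i\theta_{vi}2^ih_i(\x/r)\Big).
\]
It follows that $f(\x)=\varepsilon r\,h(\x/r)$. By part (a) of Lemma~\ref{lem:hard}, each $f^v$ is $L$-smooth, and $f(0)-f^*\le\varepsilon rCN\le F$. Each $\nabla f^v(\x)$, and hence $\nabla f(\x)$, is within $C\varepsilon2^{\max\I}$ of $\varepsilon\nabla U(\x/r)$. This bounds the diversity. If $\I=\{0\}$, then all $\theta_{v0}=1$ and the local losses coincide.

\textbf{Stochastic gradients.} A call at node $v$ tosses one independent coin for each $i$ with $\theta_{vi}>0$. Its success probability is
\[
p_{vi}=\min\{1,\ C^2\varepsilon^2\theta_{vi}4^ia_i^2/\sigma_v^2\}.
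\]
The call returns the gradient of $f^v$ with $h_i$ replaced by $h_i/p_{vi}$ on success, and by $0$ otherwise. This is unbiased, and its variance is at most
\[
\sum_i(C\varepsilon\theta_{vi}2^ia_i)^2\Big(\frac1{p_{vi}}-1\Big)\le\sum_i\theta_{vi}\sigma_v^2\le\sigma_v^2 .
\]
Since $\sum_v\theta_{vi}/\sigma_v^2=\int_{I_i}ds/\varphi(s)$, every level satisfies
\begin{equation}\label{eq:speed}
\ell_i\sum_vp_{vi}\le2C^2\varepsilon^2a_i^3\chi_i^{-3/2}=\frac{2C^2\varepsilon^2}{X'^{3/2}}\le\frac{4C^2\varepsilon^2}{X^{3/2}} .
\end{equation}

\textbf{Progress.} Let $Z_i$ be the number of coordinates $u_{ij}$ of level $i$ discovered during the run. By part (b), only a successful coin of level $i$ discovers such coordinates, and it discovers at most four. So $\EX Z_i\le4T\sum_vp_{vi}$.

Again by (b), the coordinates $y_1,y_2,\dots$ are discovered in order. When $y_k$ is discovered, the levels whose $u_{i,j_i(k)}$ is already discovered have $\sum a_i^2>1/4$. Each $u_{ij}$ serves at most $\ell_i$ values of $k$. Summing over $k$, we see that discovering $y_N$ requires $\sum_ia_i^2\ell_iZ_i>N/4$. By Markov's inequality and \eqref{eq:speed}, this has probability at most
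\[
\frac{64C^2\varepsilon^2T}{NX^{3/2}}\le\frac{256C^4\varepsilon^4T}{LFX^{3/2}}\le\frac12 .
\]
Otherwise the output has $y_N=0$, and part (c) gives $\|\nabla f(\hat\x_T)\|\ge\varepsilon/2$.
\end{proof}

We now prove the theorem. Let $\varepsilon^2=\kappa'\min\{LF,\Rate\}$ for a sufficiently small absolute constant $\kappa'>0$. In each case below, we obtain an admissible instance with error at least $\varepsilon^2/8$.

\textbf{Case 1: $8\zeta^2\le\Rate$.} Let $Y=(\sum_v\sigma_v^{-2})^{-1}$ and $q_v=Y/\sigma_v^2$. Then $\sigma_*^2(q)\le\bar\sigma^2(q)=Y$. Since $\|q-w\|_1\le2$, the inequality $\Rate\le\Rate(q)$ gives
\[
\Rate/2\le\sqrt{YLF/T}+Y/T .
\]
Considering $Y/T\le LF$ and $Y/T>LF$ separately, we get $\min\{LF,\Rate\}\le4\sqrt{YLF/T}$. Apply Lemma~\ref{lem:distribute} with the single interval $I_0=(0,1]$. Here $X^{3/4}=\sqrt Y$, and the diversity is zero.

\textbf{Case 2: $8\zeta^2>\Rate$.} Let $\delta=\sqrt{\Rate}/(6\zeta)\in[0,1/2)$. Remove the noisiest fraction $\delta$ of the weight, by setting
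\[
q_v=\frac{|(S_{v-1},S_v]\cap(\delta,1]|}{1-\delta}.
\]
Then $\|q-w\|_1\le2\delta$ and $q_v\le2w_v$. Under the measure $q$, the non-increasing rearrangement of $v\mapsto w_v\sigma_v^2$ is $\varphi(\delta+(1-\delta)s)$. Hence $\varphi_q(s)\le2\varphi(\delta+(1-\delta)s)$. Put
\[
J_1=\int_\delta^1s^{1/3}\varphi(s)^{2/3}\,ds,\qquad J_2=\int_\delta^1\varphi(s)\,ds .
\]
Using \eqref{eq:integral}, $s\le\delta+(1-\delta)s$ and a change of variables, we get $\Gamma(q)\le\frac43\,2^{5/3}J_1$ and $\bar\sigma^2(q)\le4J_2$. In particular, $\sigma_*(q)\le3J_1^{3/4}$. Also $\zeta^2\|q-w\|_1^2\le\Rate/9$. Thus $\Rate\le\Rate(q)$ implies
\begin{equation}\label{eq:max}
\Rate\le8\max\big\{J_1^{3/4}\sqrt{LF/T},\ J_2/T\big\}.
\end{equation}

\emph{Case 2a: the first entry in \eqref{eq:max} is the larger.} Take $I_i=(2^{-i},2^{1-i}]$ for $2\le i\le i_0$. As $\varphi$ is non-increasing,
\[
\chi_i\ge\big(4^{-i}\varphi(2^{1-i})\big)^{2/3}\ge2^{-5/3}\int_{2^{1-i}}^{2^{2-i}}s^{1/3}\varphi(s)^{2/3}\,ds .
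\]
If $\delta>0$, let $i_0$ be the least integer with $2^{1-i_0}\le\delta$. Then $X\ge J_1/4$ and $2^{i_0}<4/\delta$. By \eqref{eq:max}, Lemma~\ref{lem:distribute} applies. The diversity is at most $8C\varepsilon/\delta\le48C\sqrt{\kappa'}\,\zeta\le\zeta$. If $\delta=0$, then $\zeta=\infty$ and diversity is unconstrained. We then take $i_0$ large enough that $X\ge J_1/4$.

\emph{Case 2b: the second entry is at least as large.} Let
\[
Y=\sum_vw_v\min\{w_v\sigma_v^2,\varphi(\delta)\}=\delta\varphi(\delta)+J_2 .
\]
In dimension one, define
\begin{equation}\label{eq:linear}
f^v(x)=\frac L2x^2-\lambda_vx,\qquad\lambda_v=\frac\varepsilon Y\min\{w_v\sigma_v^2,\varphi(\delta)\}.
\end{equation}
Then $f'(0)=-\varepsilon$ and $f(0)-f^*=\varepsilon^2/(2L)\le F$. If $\zeta<\infty$, then $0\le\lambda_v\le\varepsilon/\delta\le\zeta$, so Assumption 3 holds.

Let $p_v=\min\{1,\lambda_v^2/\sigma_v^2\}$. A call returns $Lx-\lambda_v/p_v$ with probability $p_v$, and $Lx$ otherwise. This satisfies Assumption 2. Moreover, $T\sum_vp_v\le T\varepsilon^2/Y\le8\kappa'\le1/2$ by \eqref{eq:max}. So with probability at least $1/2$, all queries and answers are zero. The output is then $0$, and the expected error is at least $\varepsilon^2/2$.

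This proves Theorem~\ref{thm:lower} with $\kappa=\kappa'/8$. \hfill$\Box$

\section{Proofs of the Remaining Statements}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
The upper bound is Theorem~\ref{thm:upper} with $q=w$. As $T\to\infty$, we have $\Rate\le\Rate(w)\to0$. Since $\zeta>0$, any vectors $q$ with $\Rate(q)\le2\Rate$ converge to $w$. Their profiles $\varphi_q$ are uniformly bounded and converge to $\varphi_w$ almost everywhere. By \eqref{eq:integral}, $\sigma_*(q)\ge\sigma_*(w)/2$ for large $T$. Hence $\Rate=\Theta(\sigma\sqrt{\rho_*LF/T})$ for large $T$, and this dominates $LFA/T$. The two theorems give the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
In a window of $b\ge\tau_v$ slots, node $v$ completes at least $b/(2\tau_v)$ gradients. Their average has variance at most $2\tau_v\sigma_v^2/b$. Use such windows with $b=\lceil T/4\rceil$ and $b=A$ in lines 2 and 4 of Alg.~\ref{alg}. The proof of Theorem~\ref{thm:upper} then applies with variances $2\tau_v\sigma_v^2$.

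For the lower bound, define the profile using $\tau_v\sigma_v^2$, but keep $\sigma_v^2$ in the denominators of the coin probabilities. Node $v$ completes at most $T/\tau_v$ calls. So the expected numbers of successful coins obey the same bounds as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Use the instance \eqref{eq:linear} with $\delta=0$, so that $Y=\bar\sigma^2(w)$. Take $\varepsilon^2=Y/(2T)$ and replace the curvature $L$ by $\mu'$. As in Case 2b, the output is $0$ with probability at least $1/2$. The expected excess loss is therefore at least $\varepsilon^2/(4\mu')$. Choose $\mu'=\mu$ for the first claim and $\mu'=\varepsilon/\sqrt R$ for the second. As $T$ grows, $\varepsilon$ and all $\lambda_v$ tend to zero. Hence the constraints on smoothness, diversity and $|x^*|=\varepsilon/\mu'$ hold for large $T$.
\end{proof}

\end{document}
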